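\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newenvironment{proof}[1][Proof]{\par\addvspace{\medskipamount}\noindent{\it #1}.}
{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}

\newcommand{\brak}[1]{\left(#1\right)}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}[1]{{\mathbb{E}}\left[#1\right]}
\newcommand{\EQ}[1]{{\mathbb{E}}_{\mathbb{Q}}\left[#1\right]}
\DeclareMathOperator*{\argmax}{arg\,max}
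\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Exponential utility maximization in incomplete markets\\
with constraints on consumption and investment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Cheridito and Hu solved the consumption and investment problem for exponential utility under closed investment constraints and left the case of constrained consumption open. We treat this case in their Brownian market, with bounded market price of risk and bounded endowment, for all utilities whose absolute risk aversion lies between two positive constants. The consumption constraint is closed and may be stochastic and non-convex. We require, roughly, that both constraints allow a bounded strategy and that the consumption set is bounded below or has bounded gaps on the negative half-line. Suppose the discount rate avoids a countable set, which is empty for convex consumption constraints. Then there is a unique optimal strategy for every endowment if the investment constraint is convex, and for every endowment outside a $\sigma$-porous set if it is only closed. Examples show that neither exceptional set can be removed. For exponential utility and convex investment constraints, the optimal strategies are characterized by a forward-backward SDE.

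\section{Introduction}

An investor earns income at a random rate $e_t$, is paid a random amount $E$ at time $T$ and trades in a Brownian market that need not be complete. The task is to choose a consumption rate $c$ from a set $C$ and an investment strategy $p$ from a set $P$ so that
$$
\E{\int_0^T \alpha e^{-\beta t} u(c_t)\, dt + e^{-\beta T} u(X_T + E)}
$$
is as large as possible, where $X$ is the resulting wealth. For $u(x) = -\exp(-\gamma x)$, Cheridito and Hu \cite[Theorem 3.1]{CH}, building on Hu et al.\ \cite{HIM}, solved this problem for closed stochastic sets $P$ and unconstrained consumption. Their optimal consumption can be negative. They note that their proof fails once consumption is restricted, and they leave the existence of an optimal strategy in that case open. Among later extensions, Hu et al.\ \cite{HLT} allow unbounded endowments under convex constraints. Hu et al.\ \cite{HSX} add regime switching and, for power and logarithmic utility, joint constraints, but in their exponential case consumption is again free. Exponential utility with non-negative consumption was studied by Cox and Huang \cite{CoxH} in complete markets and by Muraviev \cite{Mur} in discrete time.

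The contribution of this paper is to allow closed, stochastic, non-convex constraints on consumption and investment at the same time. We also replace exponential utility by any utility whose absolute risk aversion lies between two positive constants. As in \cite{CH}, the market price of risk, $e$ and $E$ are bounded. The constraints have to contain one suitably bounded strategy, and $C$ has to satisfy a condition on its negative part. This condition holds in the setting of \cite{CH} and whenever consumption is bounded below. Under these assumptions we prove the following.
\begin{itemize}
\item There is a countable set $\cB$ of exceptional discount rates, which depends only on $C$, $u$ and the interest rate $r$. It is empty if $C$ is convex, and it is contained in $\{r\}$ if $C$ is given by a fixed closed subset of $\R$ (Proposition \ref{propB}).
\item For $\beta \notin \cB$ and closed $P$, there is a unique optimal strategy for all $E$ outside a $\sigma$-porous, hence meagre, subset of $L^\infty$ (Theorem \ref{thmgen}). In the setting of \cite{CH} this gives uniqueness for such $E$ without any convexity.
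\item For $\beta \notin \cB$ and convex $P$, there is a unique optimal strategy for every $E$, even if $C$ is not convex (Theorem \ref{thmconv}). For exponential utility it is given by a forward-backward SDE whose driver is that of \cite{CH} plus one term (Theorem \ref{thmexp}).
\item Both exceptions occur for exponential utility. There may be no optimal strategy if $C$ is convex and $P$ is not (Example \ref{exP}), or if $P$ is convex, $C$ is not and $\beta = r$ (Example \ref{exC}).
\end{itemize}

With constrained consumption, wealth no longer factors out of the value function, so we work with maximizing sequences. The main step shows that if their terminal wealths converge, then so do the strategies. For generic $E$, convergence of terminal wealth comes from a perturbation argument in the tradition of Ekeland and Lebourg \cite{EL} and Deville and Revalski \cite{DR}. To bound the size of $\cB$ we use the coupling of Tsirelson \cite{Tsi}, which Warren \cite{War} applied to sticky Brownian motion. Our necessary conditions are a form of the maximum principle of Peng \cite{Peng}. Forward-backward systems for utility maximization appear in Horst et al.\ \cite{HHIRZ}.

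Section \ref{sec:model} sets up the model and Section \ref{sec:rates} studies the set $\cB$. General investment constraints are treated in Section \ref{sec:gen} and convex ones in Section \ref{sec:conv}. Section \ref{sec:conclusion} reviews where the assumptions are used.

\section{The model}
\label{sec:model}

Fix $T>0$. Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\F,\p)$ and $(\F_t)$ its augmented filtration. We write $\nu$ for the Lebesgue measure on $[0,T]$ and $\cP^k$ for the $\R^k$-valued predictable processes modulo $\nu\otimes\p$-null sets, with $\cP = \cP^1$.

The market is that of \cite{CH}. It has a constant interest rate $r \ge 0$ and $m \le n$ stocks with drift $\mu$ and volatility $\sigma$. The matrix $\sigma\sigma^T$ is invertible and $\theta = \sigma^T(\sigma\sigma^T)^{-1}(\mu - r1)$ is bounded. So $W^\q_t = W_t + \int_0^t \theta_s ds$ is a Brownian motion under $\q = {\cal E}(-\theta\cdot W)_T\cdot\p$. Amounts $\pi$ held in the stocks are encoded by $p = \sigma^T \pi \in \cP^n$. The income rate $e \in \cP$ is bounded and $E \in L^\infty = L^\infty(\F_T)$. For initial wealth $x \in \R$, the wealth $X = X^{(c,p)}$ is given by
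\begin{equation}\label{X}
e^{-rt} X_t = x + G^p_t + \int_0^t e^{-rs}(e_s - c_s)\,ds, \qquad G^p_t = \int_0^t e^{-rs} p_s \cdot dW^\q_s .
\end{equation}

The utility function $u \in C^2(\R)$ satisfies $u'>0$ and $a \le -u''/u' \le b$ for constants $0<a\le b$. It is then bounded above. We normalize $u(\infty)=0$ and put $\psi = -u > 0$. Integration gives
\begin{gather}
\label{psi}
a\psi \le u' \le b\psi, \qquad e^{-bz}\psi(y) \le \psi(y+z) \le e^{-az}\psi(y) \quad (z \ge 0),\\
\label{taylor}
u'(y)\,\frac{1-e^{-bz}}{b} \le u(y+z) - u(y) \le u'(y)\, z \quad (z \in \R).
\end{gather}

Following \cite{CH}, a subset of $\cP^k$ is {\bf sequentially closed} if it is closed under $\nu\otimes\p$-a.e.\ convergence. It is $\cP$-{\bf stable} if it is closed under pasting two elements along a predictable set, and $\cP$-{\bf convex} if it is closed under convex combinations with predictable weights. The constraints $C \subset \cP$ and $P \subset \cP^n$ satisfy the following throughout.

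\medskip\noindent{\bf Standing assumption}
\begin{itemize}
\item[(A1)] $C$ and $P$ are sequentially closed and $\cP$-stable.
\item[(A2)] There is $(\bar c,\bar p) \in C\times P$ such that $\bar p$ and $\int_0^T (|\bar c_t| + \psi(\bar c_t))\,dt$ are bounded.
\item[(A3)] There are a Borel set $I \subset [0,T]$ and a constant $K_0$ with two properties. First, $\int_{[0,T]\setminus I} c_t^-\,dt \le K_0$ for all $c \in C$. Second, for each $y \le 0$ some $c \in C$ satisfies $|c-y| \le K_0$ on $I \times\Omega$.
\end{itemize}
If consumption has to be non-negative, (A3) holds with $I = \emptyset$. If it is unconstrained, or only has to lie in a fixed lattice, (A3) holds with $I = [0,T]$. In particular, the setting of \cite[Theorem 3.1]{CH} is included.

As in Hiai and Umegaki \cite{HU}, $C$ can be described pointwise. Take a sequence $(c^j)$ that is dense in $C$ for convergence in measure, and let $C_t(\omega)$ be the closure of $\{c^j_t(\omega) : j \ge 1\}$. Every $c \in C$ satisfies $c_t \in C_t$ a.e. Conversely, a predictable process with this property is an a.e.\ limit of finite pastings of the $c^j$, so it lies in $C$. We call $C$ {\bf constant} if $C_t(\omega)$ is a.e.\ equal to a fixed closed set. For $v \in \cP^n$, $\Pi_P(v)$ is the set of all $p \in P$ such that $|v-p| \le |v-p'|$ a.e.\ for every $p' \in P$.

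\begin{definition}\label{defadm}
A pair $(c,p) \in C\times P$ is an admissible strategy if $\int_0^T (|c_t| + |p_t|^2)\,dt < \infty$ a.s., $G^p$ is a $\q$-supermartingale, and
$$
L^{(c,p)} = \psi\big(X^{(c,p)}_T\big) + \int_0^T \psi(c_t)\,dt
$$
is $\p$-integrable.
\end{definition}
For instance, $(\bar c,\bar p)$ is admissible. Given $\alpha>0$ and $\beta\in\R$, put
\begin{equation}\label{opt}
J(c,p;E) = \E{\int_0^T \alpha e^{-\beta t}u(c_t)\,dt + e^{-\beta T}u\big(X_T^{(c,p)}+E\big)},
\end{equation}
and let $V(E)$ be the supremum over all admissible strategies. A strategy is $\delta$-{\bf optimal} if it is admissible and $J(c,p;E) \ge V(E)-\delta$. The letter $K$ denotes positive constants that may change from line to line. In estimates for classes of strategies, $K$ depends only on the data, and on $E$ only through a bound for $\|E\|_\infty$.

Stopping times take values in $[0,T]\cup\{\infty\}$. To {\bf switch} from $(c,p)$ to $(c',p')$ at $\tau$ means to use the first pair on $[0,\tau]$ and the second afterwards. The new pair is in $C\times P$. Its gains $G^p_{t\wedge\tau} + G^{p'}_t - G^{p'}_{t\wedge\tau}$ form a $\q$-supermartingale if $G^p$ and $G^{p'}$ do. Finally, set
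$$
\Gamma(t) = e^{-r(T-t)} + \int_t^T e^{-r(s-t)}1_I(s)\,ds .
$$

\begin{lemma}\label{lembound}
There is $q \in (0,1)$ such that, for all admissible strategies and stopping times $\tau\le T$,
\begin{gather}
\label{tight}
\EQ{(G_T^-)^2} + \EQ{|X_T|} \le K(1+\E{L}),\\
\label{lower}
\psi\brak{X_\tau/\Gamma(\tau)}^q \le K\,\E{L^q \mid \F_\tau}.
\end{gather}
\end{lemma}

\begin{proof}
Let $\Xi = X_T^- + \int_0^T c_t^- dt$. By \eqref{psi}, $\Xi^4 \le KL$, so $\EQ{\Xi^2} \le K(1+\E L)$. By \eqref{X}, $G_T^- \le K(1+\Xi)$. Moreover, $\EQ{G_T} \le 0$ gives $\mathbb E_\q[X_T^+ + \int_0^T c^+_t dt] \le K(1+\EQ{\Xi})$. This proves \eqref{tight}.

The supermartingale property and the first part of (A3) yield
$$
X_\tau \ge \EQ{e^{-r(T-\tau)}X_T + \int_\tau^T e^{-r(s-\tau)}1_I(s)\,c_s\,ds \;\Big|\; \F_\tau} - K .
$$
The weights on the right add up to $\Gamma(\tau)$. Since $\psi\psi'' \ge (a/b)(\psi')^2$, the function $\psi^{q_0}$ is convex for $q_0 = 1-a/(2b)$. So Jensen's inequality and \eqref{psi} give $\psi(X_\tau/\Gamma(\tau))^{q_0} \le K\EQ{L^{q_0}\mid\F_\tau}$. Fix $q \in (q_0,1)$. As $\theta$ is bounded, H\"older's inequality bounds the right side by $K\E{L^q\mid\F_\tau}^{q_0/q}$.
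\end{proof}

\begin{remark}\label{remadm}{\rm
Let $h = 1/\Gamma$ for the choice $I = [0,T]$. This is the function of \cite{CH}, and $h' = h(h-r)$, $h(T)=1$. For $u(x) = -e^{-\gamma x}$, the last two conditions in Definition \ref{defadm} are replaced in \cite{CH} by the requirements that $e^{-\gamma hX}$ is of class (D) and $\mathbb E\int_0^T e^{-\gamma c_t}dt<\infty$. The two notions coincide. In one direction, apply \eqref{lower} with $I=[0,T]$, for which the first part of (A3) is trivial. In the other, the variables $X_\tau^-$ are bounded in $L^4(\p)$. Hence $G^-$ is of class (D) under $\q$, and $G$ is a $\q$-supermartingale.}
\end{remark}

\section{Exceptional discount rates}
\label{sec:rates}

For a positive continuous local martingale $H$, put
$$
F^H_t(z) = \alpha e^{-\beta t}u(z) - e^{-rt}H_t z .
$$
Each path of $H$ is bounded and bounded away from zero, and $\psi$ grows exponentially at $-\infty$. So there is a finite random variable $\Lambda>0$ such that
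\begin{equation}\label{coercive}
F^H_t(z) \le \Lambda - (|z| + \psi(z))/\Lambda \quad\mbox{for all } t, z .
\end{equation}
Therefore $F^H_t$ attains its maximum on $C_t$. A maximizer can be chosen predictably by the measurable maximum theorem \cite[Theorem 14.37]{RW}.

\begin{definition}
$\cB$ is the set of all $\beta\in\R$ for which there is a positive continuous local martingale $H$ such that $F^H_t$ has more than one maximizer in $C_t$ on a set of positive $\nu\otimes\p$-measure.
\end{definition}
Since $\alpha$ can be absorbed into $H$, the set $\cB$ depends only on $C$, $u$ and $r$.

\begin{proposition}\label{propB}
The set $\cB$ is at most countable. It is empty if $C$ is $\cP$-convex, and $\cB\subset\{r\}$ if $C$ is constant.
\end{proposition}

The proof uses the coupling from \cite{Tsi}. On an extension of the probability space, let $\tilde W$ be an independent copy of $W$, and put $W' = \rho W + \sqrt{1-\rho^2}\,\tilde W$ for $0<\rho<1$. An $\F_T$-measurable $\xi$ with values in a Polish space is a Borel function of $W$. Let $\xi'$ be the same function of $W'$. By Lusin's theorem,
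\begin{equation}\label{cosy}
\xi' \to \xi \quad\mbox{in probability as } \rho\uparrow 1 .
\end{equation}
The following auxiliary lemma excludes the kind of stickiness studied in \cite{War}.

\begin{lemma}\label{lemdrift}
Let $S$ be an $(\F_t)$-adapted process with $dS = \eta\,dt + \chi\cdot dW$, where $\eta$ and $\chi$ are predictable and $\int_0^T(|\eta_t| + |\chi_t|^2)\,dt<\infty$ a.s. Then $\eta = 0$ a.e.\ on $\{S=0\}$.
\end{lemma}

\begin{proof}
By Tanaka's formula, $dS^+ = 1_{\{S>0\}}dS + dA$ and $dS^- = -1_{\{S<0\}}dS + d\bar A$, where $A$ and $\bar A$ are continuous, increasing and grow only on $\{S=0\}$. Subtracting gives $1_{\{S=0\}}\eta\,dt = dA - d\bar A$. By symmetry it is enough to show that $dA$ is singular with respect to $\nu$.

Let $\tilde A$ be the singular part of $A$ and $U = S^+$. Then
$$
dU = v\,dt + z\cdot dW + d\tilde A, \qquad z = 0 \mbox{ on } \{U=0\}, \qquad dA = 1_{\{U=0\}}v\,dt + d\tilde A
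$$
for predictable $v$ and $z$. By stopping, we may assume that $U$, $\tilde A$ and $\int_0^T(|v|+|z|^2)\,dt$ are bounded. It\^o's formula for $\eps\log(1+U/\eps)$ shows that
\begin{equation}\label{loctime}
\sup_{\eps>0}\ \mathbb E\int_0^T \frac{\eps |z|^2}{(U+\eps)^2}\,dt < \infty .
\end{equation}

Fix $\rho$, and put $D = U+U'+\eps$ and $\underline z = |z|\wedge|z'|$. In the filtration of $(W,\tilde W)$,
\begin{equation}\label{ito}
d\,\frac{UU'}{D} = \frac{U'(U'+\eps)}{D^2}\,dU + \frac{U(U+\eps)}{D^2}\,dU' - \Theta^\eps dt + \frac{\rho\eps}{D^2}\,z\cdot z'\,dt,
\end{equation}
where
$$
\Theta^\eps = \frac{U'(U'+\eps)|z|^2 + U(U+\eps)|z'|^2 - 2\rho UU' z\cdot z'}{D^3}
\ge \frac{1-\rho}{2}\,\frac{(U+U')^2}{D^3}\,\underline z^2 .
$$
The coefficients of $dU$ and $dU'$ lie in $[0,1]$. By \eqref{loctime}, $\mathbb E\int_0^T \eps D^{-2}(|z|^2+|z'|^2)\,dt$ is bounded in $\eps$. Taking expectations in \eqref{ito}, so is $\mathbb E\int_0^T\Theta^\eps dt$. By Fatou's lemma, $\underline z^2/(U+U')$, with $0/0=0$, is $\nu\otimes\p$-integrable. It dominates $\eps D^{-2}\underline z^2$, which therefore tends to $0$ in $L^1$ as $\eps\downarrow0$. Since $|z\cdot z'| \le \underline z\,(|z|^2+|z'|^2)^{1/2}$, the Cauchy--Schwarz inequality shows that the last term of \eqref{ito} also tends to $0$ in $L^1$. Dropping $\Theta^\eps\ge0$, we obtain for $s<t$
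$$
\frac{UU'}{U+U'}\bigg|_s^t \le \int_s^t w^1(v\,d\nu + z\cdot dW) + \int_s^t w^2(v'\,d\nu + z'\cdot dW') + (\tilde A + \tilde A')\big|_s^t ,
$$
where $w^1 = (U'/(U+U'))^2$ and $w^2 = (U/(U+U'))^2$, again with $0/0=0$.

Now let $\rho\uparrow1$. Apply \eqref{cosy} to $U_t$, $1_{\{U_t=0\}}$, $\tilde A_t$, $v\in L^1(\nu)$ and $z \in L^2(\nu)$. The first two show that $w^1$ and $w^2$ tend to $\frac14 1_{\{U>0\}}$ in measure. Hence
$$
\tfrac12 (U_t-U_s) \le \tfrac12\int_s^t 1_{\{U>0\}}(v\,d\nu + z\cdot dW) + 2(\tilde A_t - \tilde A_s).
$$
This says $A_t - A_s \le 4(\tilde A_t - \tilde A_s)$. So $dA$ is singular.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propB}]
For rational $y$, let $l^y = \sup\{c^j : c^j\le y\}$ and $r^y = \inf\{c^j : c^j\ge y\}$. On the predictable set $D^y = \{-\infty<l^y<y<r^y<\infty\}$, the interval $(l^y,r^y)$ is a gap of $C_t$. There we put
$$
\kappa^y = \frac{u(r^y)-u(l^y)}{r^y-l^y} > 0 .
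$$
As $F^H_t$ is strictly concave, two maximizers in $C_t$ must be the endpoints of a gap. So the maximizer fails to be unique exactly on the union over $y$ of the sets
$$
D^y(\beta,H) = D^y\cap\{e^{(\beta-r)t}H_t = \alpha\kappa^y_t\}.
$$
Let $\beta_1\ne\beta_2$. On $D^y(\beta_1,H^1)\cap D^y(\beta_2,H^2)$, the process $e^{(\beta_1-r)t}H^1_t - e^{(\beta_2-r)t}H^2_t$ vanishes and has drift $(\beta_1-\beta_2)\alpha\kappa^y\neq0$. By Lemma \ref{lemdrift}, this intersection is a null set. Since $\nu\otimes\p$ is finite, for each $y$ only countably many $\beta$ admit a set $D^y(\beta,H)$ of positive measure. Hence $\cB$ is countable.

If $C$ is $\cP$-convex, all $D^y$ are null sets. If $C$ is constant, so is $\kappa^y$. The process $e^{(\beta-r)t}H_t - \alpha\kappa^y$ then has drift $(\beta-r)\alpha\kappa^y$ on its zero set, which is therefore null unless $\beta=r$.
\end{proof}

\section{General investment constraints}
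\label{sec:gen}

To an admissible strategy we associate the positive martingale $H$ and the process $\zeta$ given by
\begin{equation}\label{H}
H_t = \E{e^{(r-\beta)T}u'(X_T+E)\mid\F_t}, \qquad dH_t = H_t\,\zeta_t\cdot dW_t .
\end{equation}
We say that the problem is {\bf well posed} at $E$ if there is an optimal strategy $(c^*,p^*)$ such that every maximizing sequence $(c^k,p^k)$ satisfies
\begin{equation}\label{conv}
\int_0^T \brak{|c^k_t - c^*_t| + |p^k_t-p^*_t|^2}dt \to 0 \quad\mbox{in probability.}
\end{equation}
The optimal strategy is then unique. A set $\mathcal S\subset L^\infty$ is {\bf porous} if there is $\lambda>0$ with the following property: for all $E\in\mathcal S$ and $0<\eps\le\lambda$, some ball of radius $\lambda\eps$ with center within $\eps$ of $E$ does not meet $\mathcal S$. Porous sets are nowhere dense. Countable unions of them are called $\sigma$-{\bf porous}.

\begin{theorem}\label{thmgen}
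Under the assumptions of Section \ref{sec:model}, the following hold.
\begin{itemize}
\item[{\rm (a)}] For all $\beta$ and $E$, every optimal strategy $(c,p)$ satisfies
\begin{equation}\label{foc}
c_t\in\argmax_{z\in C_t}F^H_t(z) \quad\mbox{a.e.} \qquad\mbox{and}\qquad
p\in\Pi_P\brak{p + \frac{\theta+\zeta}{b\,e^{r(T-\cdot)}}}.
\end{equation}
\item[{\rm (b)}] If $\beta\notin\cB$, the problem is well posed at $E$ if and only if $V: L^\infty\to\R$ is Fr\'echet differentiable at $E$. The derivative is then the functional with density $e^{-\beta T}u'(X^*_T+E)$, where $X^*$ is the optimal wealth.
\item[{\rm (c)}] If $\beta\notin\cB$, the problem is well posed at all $E$ outside a $\sigma$-porous set. In particular, there is a unique optimal strategy for every $E$ in a dense $G_\delta$-subset of $L^\infty$.
\end{itemize}
\end{theorem}

We need three lemmas on maximizing sequences $(c^k,p^k)$. We write $X^k$, $G^k$ and $L^k$ for the associated quantities, and $\delta_k = V(E)-J(c^k,p^k;E)$.

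\begin{lemma}\label{lemui}
{\rm (i)} Let $(c,p)$ be $\delta$-optimal, $y\le0$, and $\tau$ a stopping time such that $X_\tau\ge\Gamma(\tau)y$ on $\{\tau\le T\}$. Then
\begin{equation}\label{safe}
\E{1_{\{\tau\le T\}}\brak{\psi(X_T) + \int_\tau^T\psi(c_t)\,dt}} \le K\big(\delta + \psi(y)\,\p[\tau\le T]\big).
\end{equation}
{\rm (ii)} For every maximizing sequence, $(L^k)$ is uniformly integrable.
\end{lemma}

\begin{proof}
(i) By (A3) there is $c^y\in C$ that is within $K_0$ of $y$ on $I$ and equals $\bar c$ off $I$. Switch to $(c^y,\bar p)$ at $\tau$. By the definition of $\Gamma$, on $\{\tau\le T\}$ the new terminal wealth is at least
$$
y - K + \int_\tau^T e^{r(T-t)}\bar p_t\cdot dW_t .
$$
Also $\int_\tau^T\psi(c^y_t)\,dt\le K\psi(y)$. Since $\bar p$ is bounded, \eqref{psi} shows that the new strategy is admissible and that its conditional expected utility after $\tau$ is at least $-K\psi(y)$. Comparing it with $(c,p)$ gives \eqref{safe}.

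(ii) The sequence $(L^k)$ is bounded in $L^1$. It suffices to show that every subsequence has a uniformly integrable subsequence. By the splitting lemma of Kadec and Pe{\l}czy\'nski \cite{KP}, every $L^1$-bounded sequence has a subsequence that becomes uniformly integrable after its terms are set to zero on events of vanishing probability. So we may assume $L^k = R^k + L^k1_{A_k}$ with $R^k \ge 0$ uniformly integrable and $\p[A_k]\to0$. By H\"older's inequality, $\E{(L^k)^q1_{A_k}}\to0$.

Let $y<\min(0,x/\Gamma(0))$ and $\tau_k = \inf\{t : X^k_t\le\Gamma(t)y\}$. Put $M^k = \E{R^k\mid\F_{\tau_k\wedge T}}$. By \eqref{lower}, on $\{\tau_k\le T\}$,
$$
\psi(y)^q \le K (M^k)^q + K\,\E{(L^k)^q1_{A_k}\mid\F_{\tau_k\wedge T}}.
$$
The last term tends to $0$ in probability. The family of all conditional expectations of the $R^k$ is uniformly integrable. Therefore
$$
\epsilon(y) := \limsup_k\psi(y)\,\p[\tau_k\le T] \le K\sup_k\E{M^k1_{\{M^k\ge\psi(y)/K\}}} \to 0 \quad\mbox{as } y\to-\infty .
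$$
Let $\sigma_k = \inf\{t:\int_0^t\psi(c^k_s)\,ds\ge N\}$. Then $\p[\sigma_k\le T]\le K/N$. Applying \eqref{safe} at $\tau_k\wedge\sigma_k$ gives
$$
\limsup_k\E{(L^k - N - \psi(y))^+}\le K\big(\epsilon(y) + \psi(y)/N\big).
$$
The right side becomes arbitrarily small if we choose first $y$ and then $N$.
\end{proof}

\begin{lemma}\label{lemc}
Let $(c^k,p^k)$ be a maximizing sequence such that $X^k_T$ converges in probability to a finite random variable $\xi$. Define $H$ by \eqref{H} with $\xi$ in place of $X_T$, and let $c^*\in C$ maximize $F^H$ pointwise. For $N>0$ put $\sigma_k = T\wedge\inf\{t:\int_0^t|c^k_s-c^*_s|\,ds\ge N\}$. Then
$$
\mathbb E\int_0^{\sigma_k}\brak{F^H_t(c^*_t) - F^H_t(c^k_t)}dt\to0 .
$$
\end{lemma}

\begin{proof}
By Lemma \ref{lemui} and \eqref{psi}, $u'(\xi+E)$ is integrable and
$$
\epsilon_k := \E{|u'(X^k_T+E) - u'(\xi+E)|}\to0 .
$$
From $F^H(c^*)\ge F^H(\bar c)$ and \eqref{coercive} we get $\int_0^T(|c^*_t| + \psi(c^*_t))\,dt<\infty$ a.s.

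Let $\eps = N/j\le1$ for an integer $j$. The times at which $\int_0^t|c^k_s-c^*_s|\,ds$ reaches the multiples of $\eps$ cut $(0,\sigma_k]$ into $j$ possibly empty stochastic intervals. Let $B$ be one of them, and replace $c^k$ by $c^*$ on $B$. This changes terminal wealth by
$$
\Delta = \int_B e^{r(T-t)}(c^k_t-c^*_t)\,dt, \qquad |\Delta|\le e^{rT}\eps .
$$
The new strategy is admissible, because $\psi(c^*)\le\psi(c^k) + KH|c^k-c^*|$ and $\mathbb E\int_B H_t|c^k_t-c^*_t|\,dt\le\eps H_0$. By \eqref{taylor},
$$
\delta_k\ge\mathbb E\int_B\alpha e^{-\beta t}\big(u(c^*_t)-u(c^k_t)\big)dt + e^{-\beta T}\E{u'(\xi+E)\Delta} - K\epsilon_k - K\eps^2 .
$$
As $H$ is a martingale, the first two terms on the right add up to $\mathbb E\int_B(F^H_t(c^*_t)-F^H_t(c^k_t))\,dt$. Summing over the $j$ intervals, the non-negative quantity in the lemma has upper limit at most $KN\eps$. Now let $j\to\infty$.
\end{proof}

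\begin{lemma}\label{lemconv}
Let $\beta\notin\cB$. A maximizing sequence whose terminal wealths are Cauchy in probability converges, in the sense of \eqref{conv}, to an optimal strategy.
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lemc} with $N=1$. Since $\beta\notin\cB$, $c^*_t$ is a.e.\ the only maximizer of $F^H_t$ in $C_t$.

{\it Consumption.} Let $\tilde c^k$ equal $c^k$ on $[0,\sigma_k]$ and $c^*$ afterwards. Every subsequence has a further subsequence along which $F^H(\tilde c^k)\to F^H(c^*)$ in $L^1(\nu)$ for almost every $\omega$. Fix such an $\omega$. Uniqueness of the maximizer, closedness of $C_t$ and \eqref{coercive} give $\tilde c^k\to c^*$ in $\nu$-measure. By \eqref{coercive} again, $|\tilde c^k| + \psi(\tilde c^k)$ is uniformly $\nu$-integrable. Hence $\tilde c^k\to c^*$ and $\psi(\tilde c^k)\to\psi(c^*)$ in $L^1(\nu)$, and so $\sigma_k=T$ for large $k$. It follows that, along the whole sequence, $c^k \to c^*$ and $\psi(c^k)\to\psi(c^*)$ in $L^1(\nu)$ in probability. Together with Lemma \ref{lemui}, this yields
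\begin{equation}\label{L1}
\E{|\psi(X^k_T+E)-\psi(\xi+E)| + \int_0^T|\psi(c^k_t)-\psi(c^*_t)|\,dt}\to0 .
\end{equation}

{\it Wealth.} For $\eps>0$ let $\tau = \inf\{t : e^{r(T-t)}(X^k_t - X^l_t)\ge\eps\}$, and switch from $(c^k,p^k)$ to $(c^l,p^l)$ at $\tau$. The new strategy is admissible, and its terminal wealth on $\{\tau\le T\}$ is $X^l_T+\eps$. By \eqref{psi} and \eqref{L1}, its expected utility is at least
$$
V(E) + e^{-\beta T}(1-e^{-a\eps})\,\E{1_{\{\tau\le T\}}\psi(\xi+E)} - o(1) \quad\mbox{as } k,l\to\infty .
$$
Since $\psi(\xi+E)>0$, we get $\p[\tau\le T]\to0$. By symmetry, $\sup_t|X^k_t-X^l_t|\to0$ in probability.

{\it Investment.} By \eqref{X}, also $\sup_t|G^k_t-G^l_t|\to0$ in probability. These differences are continuous local $\q$-martingales, so their quadratic variations tend to $0$ in probability. Hence \eqref{conv} holds for some $p^*$, and $p^*\in P$ by (A1). By \eqref{tight} and the inequalities of Doob and Fatou, $\sup_t(G^{p^*}_t)^-\in L^2(\q)$. So $G^{p^*}$ is a $\q$-supermartingale. The terminal wealth of $(c^*,p^*)$ is $\xi$, and \eqref{L1} shows that $(c^*,p^*)$ is admissible and optimal.
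\end{proof}

\begin{proof}[Proof of Theorem \ref{thmgen}]
(a) The first condition follows from Lemma \ref{lemc}, applied to a constant sequence, by letting $N\to\infty$. For the second, let $p'\in P$ and $v_t = e^{r(T-t)}(p'_t-p_t)$. We have to show that
$$
B = \{v\cdot(\theta+\zeta) > b|v|^2/2\}
$$
is a null set. By pasting $p'$ with $p$, we may assume that $v$ is bounded. Let $\Delta = \int_0^\cdot 1_B\,v\cdot dW^\q$ and $\tau = T\wedge\inf\{t:|\Delta_t|=1\}$. Replacing $p$ by $p'$ on $B\cap[0,\tau]$ gives an admissible strategy with terminal wealth $X_T+\Delta_\tau$. Optimality and \eqref{taylor} imply $\E{H_Te^{-b\Delta_\tau}}\ge H_0$. Under the measure $(H_T/H_0)\cdot\p$, the process $e^{-b\Delta}$ has drift
$$
-b\,e^{-b\Delta}\,1_B\brak{v\cdot(\theta+\zeta) - b|v|^2/2},
$$
and it is bounded up to $\tau$. So $B\cap[0,\tau]$ is null. Then $\Delta_\tau=0$, hence $\tau=T$, and $B$ is null.

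(b) Let $d(\xi_1,\xi_2) = \E{|\xi_1-\xi_2|\wedge1}$. Let $w(E)$ be the limit, as $\delta\downarrow0$, of the $d$-diameter of the set of terminal wealths of $\delta$-optimal strategies. If $w(E)=0$, every maximizing sequence converges to an optimal strategy by Lemma \ref{lemconv}. Interlacing two sequences shows that the limit is always the same. So $w(E)=0$ implies well-posedness.

Fix $j\ge1$. Comparison with $(\bar c,\bar p)$ gives a constant $K_j$ such that all $1$-optimal strategies for endowments of norm at most $j+2$ belong to the set $\mathcal A_j$ of admissible strategies with $\E L\le K_j$. For $\|E\|_\infty\le j$ and $s = (c,p)\in\mathcal A_j$, put $M^s = e^{-\beta T}u'(X^s_T+E)$. By \eqref{psi} and \eqref{taylor}, with constants depending on $j$, we have $\E{M^s}\le K$ and
\begin{equation}\label{expand}
\big|J(s;E+\eta) - J(s;E) - \E{M^s\eta}\big|\le K\|\eta\|_\infty^2 \quad\mbox{for } \|\eta\|_\infty\le2 .
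\end{equation}
By \eqref{tight}, the variables $X^s_T$, $s\in\mathcal A_j$, are bounded in probability.

Suppose $V$ is Fr\'echet differentiable at $E$. Let $s_1,s_2$ be $\eps^2$-optimal and $\eta = \eps\,{\rm sign}(M^{s_1}-M^{s_2})$. By \eqref{expand},
$$
\eps\,\E{|M^{s_1}-M^{s_2}|}\le V(E+\eta)+V(E-\eta)-2V(E)+K\eps^2 = o(\eps),
$$
uniformly in $s_1,s_2$. This is \v Smulian's classical argument. Since $u'$ is strictly decreasing and the terminal wealths are bounded in probability, $w(E)=0$.

Conversely, suppose the problem is well posed at $E$ with solution $s^*$. Let $0\neq\eta_k\to0$ in $L^\infty$, and let $s_k$ be $\|\eta_k\|^2_\infty$-optimal for $E+\eta_k$. By \eqref{expand}, $(s_k)$ is a maximizing sequence for $E$, and
$$
\E{M^{s^*}\eta_k} - K\|\eta_k\|_\infty^2\le V(E+\eta_k)-V(E)\le\E{M^{s_k}\eta_k} + K\|\eta_k\|_\infty^2 .
$$
By \eqref{conv} and Lemma \ref{lemui}, $M^{s_k}\to M^{s^*}$ in $L^1$. So $V$ is Fr\'echet differentiable at $E$ with derivative $M^{s^*}$.

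(c) It is enough to show that $\mathcal S_j = \{E:\|E\|_\infty\le j,\ w(E)>1/j\}$ is porous. Let $E\in\mathcal S_j$, $0<\eps\le\lambda\le1$ and $\phi(y) = 1/(1+y)$. Choose $s_0\in\mathcal A_j$ that maximizes
$$
J(s;E) + \eps\,\E{\phi(M^s)}
$$
over $\mathcal A_j$ up to an error $\eps^2$. Put $E_1 = E+\eps\phi'(M^{s_0})$, so that $\|E_1-E\|_\infty\le\eps$. Let $\|E_2-E_1\|_\infty\le\lambda\eps$, and let $s$ be $\eps^2$-optimal for $E_2$. By \eqref{expand} and the choice of $s_0$,
\begin{align*}
-\eps^2 &\le J(s;E_2)-J(s_0;E_2)\\
&\le J(s;E)-J(s_0;E) + \eps\,\E{\phi'(M^{s_0})(M^s-M^{s_0})} + K\lambda\eps\\
&\le -\eps\,\E{\phi(M^s)-\phi(M^{s_0})-\phi'(M^{s_0})(M^s-M^{s_0})} + K\lambda\eps .
\end{align*}
Therefore
$$
\E{\frac{(M^s-M^{s_0})^2}{(1+M^s)(1+M^{s_0})^2}}\le K\lambda .
$$
On the event where $|X^s_T|$ and $|X^{s_0}_T|$ are at most $N$ and $|X^s_T-X^{s_0}_T|\ge1/N$, the integrand exceeds a positive constant that depends only on $N$, $j$ and the data. By boundedness in probability, there is thus a $\lambda>0$, independent of $E$ and $\eps$, which forces $d(X^s_T,X^{s_0}_T)\le1/(2j)$. For this $\lambda$ we get $w(E_2)\le1/j$. So the ball of radius $\lambda\eps$ around $E_1$ does not meet $\mathcal S_j$.
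\end{proof}

\begin{remark}\label{remfree}{\rm
Let $C$ be constant, and suppose there is a bounded $v\in\cP^n$ with $v\cdot\theta>0$ a.e.\ and $P+\lambda v\subset P$ for all $\lambda>0$. This means that some portfolio with positive excess return can be bought freely. Then Lemma \ref{lemconv}, and with it (b) and (c), also holds for $\beta=r$, hence for all $\beta$.

To see this, take $H$ from Lemma \ref{lemc} and $B=\{\zeta=0\}$. Define $\Delta$ and $\tau$ from this $B$ and $v$ as in the proof of (a). Add $\lambda1_{B\cap[0,\tau]}v$ to $p^k$, and let $k\to\infty$ and then $\lambda\downarrow0$. This gives $\E{H_T\Delta_\tau}\le0$. Under $(H_T/H_0)\cdot\p$ the drift of $\Delta$ is $1_B\,v\cdot\theta$, so $B$ is null as before. By the occupation times formula, $H$ spends no time at the countably many levels $\alpha\kappa^y$. Thus $F^H$ has a unique maximizer a.e., and this was the only use of $\beta\notin\cB$.}
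\end{remark}

\begin{example}{\rm
In the setting of \cite[Theorem 3.1]{CH}, $C=\cP$ and $\cB=\emptyset$. That theorem gives an optimal strategy for every $E$, and uniqueness if $P$ is $\cP$-convex. By Theorem \ref{thmgen} and Remark \ref{remadm}, uniqueness holds without convexity for all $E$ outside a $\sigma$-porous set.}
\end{example}

Once consumption is constrained, the exceptional endowments also affect existence. The next example leads to an equation of Tanaka type; see Barlow \cite{Bar} for the case without drift.

\begin{example}\label{exP}{\rm
There is a model with exponential utility, deterministic data and $\cP$-convex $C$ in which no optimal strategy exists. Take $n=m=1$, $T=10$, $x=r=\beta=0$, $\alpha=\sigma=1$, $\theta=2$ and $u(y)=-e^{-10y}$. On $[0,1]$, let $e=8$ and require $c=0$ and $p\in\{-1,2\}$. On $(1,10)$, let $e=0$ and require $p=0$ and $c_t\ge l_t$. The function $l$ and the constant $E$ are defined below.

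{\it The second period.} Let
$$
\Phi(y) = \begin{cases} -\frac14e^{-y}-\frac3{20}e^{-5y}, & y\ge0,\\[1mm] -\frac38e^{-2y}-\frac1{40}e^{-10y}, & y\le0 .\end{cases}
$$
This function is $C^2$. Its risk aversion $-\Phi''/\Phi'$ decreases strictly from $10$ to $1$ and equals $4$ at $0$. Define $g$ by $\Phi'(g(y))=u'(y)$. Then $g'$ increases strictly and continuously from $1$ to $10$. Let $l:(1,10)\to\R$ be the inverse of $g'$. The function $g(y)-y$ is bounded for $y\le0$, and $g(y)-10y$ is bounded for $y\ge0$. So
$$
\int_1^{10}|l_t|\,dt = \int_{-\infty}^0(g'-1)\,dy+\int_0^\infty(10-g')\,dy<\infty .
$$
Hence (A1)--(A3) hold, with $I=\emptyset$ and $\bar c=l^+$ on $(1,10)$. The expression $y+\int_1^{10}(l_t\vee y)\,dt-g(y)$ has derivative zero. Let $E$ be its value.

If $X_1=g(y)$, the choice $c=l\vee y$ gives $X_T+E=y$, and by concavity it is pathwise optimal on $(1,10)$. Its utility $u(y)+\int_1^{10}u(l_t\vee y)\,dt$ has derivative $u'(y)g'(y)$, so it equals $\Phi(X_1)$ plus a constant. The problem is therefore to maximize $\E{\Phi(X_1)}$.

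{\it The first period.} Let $\chi(y)=2$ for $y>0$ and $\chi(y)=-1$ for $y\le0$. Put $\mathcal L^p\Phi = 10\Phi+(8+2p)\Phi'+\frac12p^2\Phi''$. Direct computation gives $\mathcal L^{\chi(y)}\Phi(y)=0$. Moreover, $\mathcal L^2\Phi-\mathcal L^{-1}\Phi=\frac32(4\Phi'+\Phi'')$ has the sign of $y$. By It\^o's formula,
$$
e^{10}\,\E{\Phi(X_1)} = \Phi(0)+\mathbb E\int_0^1e^{10t}\mathcal L^{p_t}\Phi(X_t)\,dt\le\Phi(0).
$$
The bound is approached as $k\to\infty$ by the strategies $p_t=\chi(X_{i/k})$, $i/k<t\le(i+1)/k$, because for them $|\mathcal L^{p_t}\Phi(X_t)|\le Ke^{10\sup_{s\le 1}|X_s|}|X_t-X_{i/k}|$. As $|p|\ge1$, the process $X$ spends no time at $0$. So an optimal strategy would give an $(\F_t)$-adapted solution on $[0,1]$ of
\begin{equation}\label{tanaka}
dX_t=\chi(X_t)\,dW_t+(8+2\chi(X_t))\,dt,\qquad X_0=0 .
\end{equation}

{\it There is no such solution.} Suppose $X$ is one. Let $X'$ be its copy as in \eqref{cosy}, with $\rho=\cos\delta$ and $0<\delta<\pi/2$. Put $\kappa=\pi/(\pi-\delta)$. For $(y,y')\in\R^2$ define
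$$
s=\frac y{\chi(y)},\quad s'=\frac{y'}{\chi(y')},\quad z=\frac{s'-e^{-i\delta}s}{\sin\delta},\quad \Psi(y,y')=\chi(y)\chi(y')\,{\rm Im}\,z^\kappa .
$$
Then $s,s'\ge0$ and $\vartheta=\arg z\in[0,\pi-\delta]$. Also $s=|z|\sin\vartheta$ and $s'=|z|\sin(\pi-\delta-\vartheta)$. This gives
\begin{equation}\label{wedge}
s\vee s'\le|z|\le\frac{s+s'}{\sin\delta},\qquad |z|^{\kappa-1}(s\wedge s')\le{\rm Im}\,z^\kappa\le\kappa|z|^{\kappa-1}(s\wedge s').
\end{equation}
In each open quadrant,
$$
\partial_y\Psi=\chi(y')\,\kappa|z|^{\kappa-1}\frac{\sin(\delta-(\kappa-1)\vartheta)}{\sin\delta},\qquad
\partial_{y'}\Psi=\chi(y)\,\kappa|z|^{\kappa-1}\frac{\sin((\kappa-1)\vartheta)}{\sin\delta}.
$$
The first expression vanishes for $y'=0$ and the second for $y=0$. So $\Psi$ is $C^1$, and both derivatives are bounded by $2\kappa|z|^{\kappa-1}$. The gradient is homogeneous of degree $\kappa-1$ and locally Lipschitz off the origin. It is therefore H\"older continuous of order $\kappa-1$.

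Since $e^{-2i\delta}-2\rho e^{-i\delta}+1=0$, the second-order term in It\^o's formula for $\Psi(X,X')$ vanishes off the axes. Mollify $\Psi$ at scale $\eps$. The second-order term is then $O(\eps^{\kappa-2})$, and it vanishes unless $|X|\wedge|X'|\le\eps$. By the occupation times formula, the expected time spent there is $O(\eps)$. The drifts of $X$ and $X'$ are at most $12$, so letting $\eps\downarrow0$ gives
$$
\E{\Psi(X_t,X'_t)}\le48\kappa\int_0^t\E{|z(X_v,X'_v)|^{\kappa-1}}dv .
$$
Now let $\delta\downarrow0$, so that $(\sin\delta)^{\kappa-1}\to1$. By \eqref{wedge} and Jensen's inequality, the right side has upper limit at most $48t$. By \eqref{cosy} and \eqref{wedge}, $\Psi(X_t,X'_t)$ is bounded in $L^2$ and tends in probability to $|\chi(X_t)X_t|$. Hence $\E{|X_t|}\le48t$ for all $t\le1$. But the martingale part of \eqref{tanaka} has second moment at least $t$ and fourth moment at most $Kt^2$. So $\E{|X_t|}\ge\sqrt t/K-12t$, a contradiction for small $t$.}
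\end{example}

\section{Convex investment constraints}
\label{sec:conv}

In this section $P$ is $\cP$-convex. The set $C$ still only has to satisfy the standing assumption.

\subsection{Bounded absolute risk aversion}

\begin{theorem}\label{thmconv}
Let the assumptions of Section \ref{sec:model} hold, and let $P$ be $\cP$-convex.
\begin{itemize}
\item[{\rm (a)}] If $\beta\notin\cB$, or in the situation of Remark \ref{remfree}, the problem is well posed at every $E\in L^\infty$. In particular, there is a unique optimal strategy.
\item[{\rm (b)}] For all $\beta$ and $E$, an admissible strategy $(c,p)$ is optimal if and only if there is a positive continuous local martingale $H$, with $dH=H\zeta\cdot dW$ and $H_T=e^{(r-\beta)T}u'(X_T+E)$, such that a.e.
\begin{equation}\label{focconv}
c_t\in\argmax_{z\in C_t}F^H_t(z),\qquad (p'-p)\cdot(\theta+\zeta)\le0\quad\mbox{for each } p'\in P,
\end{equation}
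and, for some constant $K$,
\begin{equation}\label{growth}
H(1+X^+)\le\exp\big(K(1+X^-)\big).
\end{equation}
This $H$ is then the martingale \eqref{H}.
\end{itemize}
\end{theorem}

The lack of convexity of $C$ is offset by the following approximate and adapted version of Lyapunov's convexity theorem.

\begin{lemma}\label{lemmix}
Let $(c,p)$ and $(c',p')$ be admissible, with wealth processes $X$ and $X'$, and let $0<\lambda<1$. Then
$$
V(E)\ge\E{\int_0^T\alpha e^{-\beta t}\big((1-\lambda)u(c_t)+\lambda u(c'_t)\big)dt+e^{-\beta T}u\big((1-\lambda)X_T+\lambda X'_T+E\big)}.
$$
\end{lemma}

\begin{proof}
Let $g_t=\big(e^{r(T-t)}(c'_t-c_t),\,\alpha e^{-\beta t}(u(c'_t)-u(c_t))\big)\in\R^2$ and $\eps>0$. Put $\tau_0=0$ and $\tau_i=T\wedge\inf\{t\ge\tau_{i-1}:\int_{\tau_{i-1}}^t|g_s|\,ds\ge\eps/i\}$. Almost surely $\tau_i=T$ for large $i$. Define a predictable set $B$ and $D_t=\int_0^t(1_B-\lambda)g_s\,ds$ recursively: a time $t\in(\tau_{i-1},\tau_i]$ belongs to $B$ if and only if $D_{\tau_{i-1}}\cdot g_t<0$. Then $D_{\tau_{i-1}}\cdot(D_{\tau_i}-D_{\tau_{i-1}})\le0$. Hence $|D_T|^2\le\sum_i\eps^2/i^2\le2\eps^2$.

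Consider the pair $(1_{B^c}c+1_Bc',\,(1-\lambda)p+\lambda p')$. Its terminal wealth and its utility from consumption are within $2\eps$ of the convex combinations in the statement. In particular, it is admissible. Now let $\eps\downarrow0$ and use \eqref{psi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmconv}]
(a) For two $\delta$-optimal strategies, Lemma \ref{lemmix} with $\lambda=1/2$ gives
$$
\E{u\brak{\frac{X_T+X'_T}2+E}-\frac{u(X_T+E)+u(X'_T+E)}2}\le e^{\beta T}\delta .
$$
The function $u$ is strictly concave, and by \eqref{tight} the terminal wealths are bounded in probability. So $w(E)=0$, which implies well-posedness as in the proof of Theorem \ref{thmgen}.

(b) Let $(c,p)$ be optimal, and define $H$ by \eqref{H}. For $\cP$-convex $P$, condition \eqref{foc} is the same as \eqref{focconv}.

To prove \eqref{growth}, fix $t$ and $y\le0$. Apply \eqref{safe} with $\tau=t$ on an $\F_t$-measurable subset of $\{X_t\ge\Gamma(t)y\}$ and $\tau=\infty$ elsewhere. This shows $H_t\le K\psi(y)$ on $\{X_t\ge\Gamma(t)y\}$. Letting $y$ run through the non-positive integers, we get $\log H_t\le K(1+X_t^-)$.

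It remains to bound $HX^+$. Let $A\in\F_t$ with $A\subset\{X_t\ge0\}$, and obtain $(c',p')$ by switching to $(\bar c,\bar p)$ at time $t$ on $A$. On $A$ we have $X'_T=e^{r(T-t)}X_t+\xi$ with $\E{\psi(\xi+E)\mid\F_t}\le K$. By concavity, on $A$,
$$
u\big((1-\lambda)X_T+\lambda X'_T+E\big)\ge(1-\lambda)\,u\Big(X_T+E+\tfrac\lambda{1-\lambda}e^{r(T-t)}X_t\Big)+\lambda\,u(\xi+E).
$$
Lemma \ref{lemmix}, optimality of $(c,p)$ and $u\le0$ now give
$$
\frac{1-\lambda}\lambda\,\E{1_A\brak{u\Big(X_T+E+\tfrac\lambda{1-\lambda}e^{r(T-t)}X_t\Big)-u(X_T+E)}}\le K\,\p[A].
$$
Letting $\lambda\downarrow0$, Fatou's lemma yields $\E{1_AH_tX_t}\le K\p[A]$. So $HX^+\le K$, and \eqref{growth} holds.

Conversely, assume \eqref{focconv} and \eqref{growth}. For an admissible $(c',p')$ put
$$
R_t=e^{-rt}H_t(X'_t-X_t)+\int_0^t\alpha e^{-\beta s}\big(u(c'_s)-u(c_s)\big)ds .
$$
This process starts at $0$ and has drift $e^{-rt}H(p'-p)\cdot(\theta+\zeta)+F^H(c')-F^H(c)\le0$. So it is a local supermartingale. With $\Xi=\sup_t(X'_t)^-$, \eqref{growth} gives
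\begin{equation}\label{Rlower}
R_t\ge e^{-rT}H_tX_t^--H_t(X'_t)^--K(1+L'),\qquad (X'_t)^-\le\Xi .
\end{equation}

First take $(c',p')=(\bar c,\bar p)$, for which $\Xi$ has all exponential moments. Let $\tau\le T$ be a stopping time up to which $H$ is bounded and $R$ is a supermartingale. By \eqref{growth}, \eqref{Rlower} and the inequality $yz\le y\log^+y+e^z$,
$$
\E{H_\tau\log^+H_\tau}\le K+K\,\E{H_\tau\Xi}\le K+\tfrac12\E{H_\tau\log^+H_\tau}+\tfrac12\E{e^{2K\Xi}}.
$$
So $H$ is a martingale and $H_T\log^+H_T$ is integrable.

For a general admissible $(c',p')$, \eqref{lower} and Doob's inequality in $L^{1/q}$ show that $\sup_t\psi(X'_t/\Gamma(t))$ is integrable. Hence $\Xi$ has some exponential moment, and $H_T\Xi$ is integrable. Since $H_t(X'_t)^-\le\E{H_T\Xi\mid\F_t}$, \eqref{Rlower} shows that $R^-$ is of class (D). Therefore $\E{R_T}\le0$. By concavity of $u$, $J(c',p';E)-J(c,p;E)\le\E{R_T}\le0$.
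\end{proof}

\begin{example}\label{exC}{\rm
Let $u$ be any utility function as in Section \ref{sec:model}, let $P=\{0\}$, and let $C$ be constant and not convex. For $\beta\neq r$ there is a unique optimal strategy for every $E$. We show that for $\beta=r$ there is an $E \in L^\infty$ with no optimal strategy.

Let $(z_0,z_1)$ be a bounded gap of $C_t$. Let $\ell$ be the affine function that agrees with $u$ at $z_0$ and $z_1$, and $\kappa$ its slope. Let $\tau$ be the first time at which $|W^1|=1$. Put $\tilde c=(z_0+z_1)/2$ up to $\tau$. After $\tau$, put $\tilde c=z_0$ if $W^1_\tau=-1$ and $\tilde c=z_1$ otherwise. Choose $y$ with $u'(y)=\alpha\kappa$, and let $E=y-X_T^{(\tilde c,0)}$.

For an admissible $(c,0)$, let $D_t=\int_0^te^{-rs}(c_s-\tilde c_s)\,ds$. Then $X_T+E=y-e^{rT}D_T$. Since $u\le\ell$ on $C_t$ and $u$ is strictly concave,
$$
J(c,0;E)\le\mathbb E\int_0^T\alpha e^{-rt}\ell(\tilde c_t)\,dt+e^{-rT}u(y),
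$$
with equality only if $c\in\{z_0,z_1\}$ a.e.\ and $D_T=0$. Apply Lemma \ref{lemmix} with $\lambda=1/2$ to the two processes that equal $z_0$ and $z_1$ up to $\tau$ and $\tilde c$ afterwards. It shows that the right side is $V(E)$.

Suppose equality holds. Then $D$ is Lipschitz with constant $z_1-z_0$, and it does not decrease after $\tau$ if $W^1_\tau=-1$. Fix $t<T$. On $\{t<\tau,\,D_t>0\}$ there is positive conditional probability that $W^1$ exits at $-1$ before time $T\wedge(t+D_t/(z_1-z_0))$, and in that case $D_T>0$. So this event is null. By symmetry, so is $\{t<\tau,\,D_t<0\}$. Hence $c=\tilde c=(z_0+z_1)/2$ up to $\tau$, a contradiction.}
\end{example}

\subsection{CARA or exponential utility}

Let $u(x)=-\exp(-\gamma x)$, and let $h$ be as in Remark \ref{remadm}. The BSDE of \cite{CH} has the driver
$$
f(t,y,z)=-\frac\gamma2\,{\rm dist}_t^2\brak{z+\frac\theta\gamma,hP}+z\cdot\theta_t+\frac{|\theta_t|^2}{2\gamma}+h(t)(e_t-y)+\frac{h(t)}\gamma\brak{\log\frac{h(t)}\alpha-1}+\frac\beta\gamma ,
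$$
where ${\rm dist}(v,hP)=\mathop{\rm ess\,inf}_{p\in P}|v-hp|$. Consider the forward-backward system
\begin{equation}\label{FBSDE}
\begin{aligned}
X_t&=x+\int_0^t(rX_s+e_s-c_s)\,ds+\int_0^tp_s\cdot dW^\q_s,\\
Y_t&=E+\int_t^T\big(f(s,Y_s,Z_s)+h(s)(\hat c_s-c_s)\big)ds+\int_t^TZ_s\cdot dW_s,
\end{aligned}
\end{equation}
in which $\hat c=hX+Y-\gamma^{-1}\log(h/\alpha)$ and
\begin{equation}\label{rule}
c_t\in\argmin_{z\in C_t}\brak{e^{-\gamma(z-\hat c_t)}+\gamma z},\qquad p\in\Pi_P\brak{\frac{Z+\theta/\gamma}h}.
\end{equation}

\begin{definition}
A solution $(X,Y,Z,c,p)$ of \eqref{FBSDE}--\eqref{rule} is admissible if $(c,p)$ is an admissible strategy and, for some constant $K$,
\begin{equation}\label{growthY}
\gamma(hX+Y)\ge\log(1+X^+)-K(1+X^-).
\end{equation}
\end{definition}
Condition \eqref{growthY} holds in particular if $Y$ is bounded below.

\begin{theorem}\label{thmexp}
Let the assumptions of Section \ref{sec:model} hold with $u(x)=-\exp(-\gamma x)$, and let $P$ be $\cP$-convex. Then $(c,p)$ is optimal if and only if it is part of an admissible solution of \eqref{FBSDE}--\eqref{rule}. If $\beta\notin\cB$, or in the situation of Remark \ref{remfree}, there is exactly one admissible solution for every $E\in L^\infty$.
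\end{theorem}

\begin{proof}
Fix an admissible $(c,p)$. The relation
$$
H_t=\gamma h(t)\,e^{(r-\beta)t}\,e^{-\gamma(h(t)X_t+Y_t)}
$$
is a bijection between It\^o processes $dY=-g\,dt-Z\cdot dW$ with $Y_T=E$ and positive It\^o processes $H$ with $H_T=e^{(r-\beta)T}u'(X_T+E)$. By It\^o's formula and $h'=h(h-r)$, we have $\zeta=\gamma(Z-hp)$, and $H$ is a local martingale if and only if
\begin{equation}\label{g}
g=h(hX+e-c)+\frac{\beta-h}\gamma-\frac\gamma2\Big|hp-Z-\frac\theta\gamma\Big|^2+Z\cdot\theta+\frac{|\theta|^2}{2\gamma}.
\end{equation}
Moreover,
$$
F^H_t(z)=-\alpha e^{-\beta t-\gamma\hat c_t}\brak{e^{-\gamma(z-\hat c_t)}+\gamma z},\qquad \frac{Z+\theta/\gamma}h=p+\frac{\theta+\zeta}{\gamma h}.
$$
As $P$ is $\cP$-convex, \eqref{focconv} is thus equivalent to \eqref{rule}. Given \eqref{rule}, equation \eqref{g} reads $g=f(\cdot,Y,Z)+h(\hat c-c)$. Finally, \eqref{growth} is equivalent to \eqref{growthY}. Both claims now follow from Theorem \ref{thmconv}, which also shows that $(c,p)$ determines $H$, and hence $(Y,Z)$.
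\end{proof}

\begin{example}{\rm
If $C=\cP$, then $c=\hat c$. The system decouples, and its backward equation is the BSDE of \cite{CH}. If consumption only has to be non-negative, then $\cB=\emptyset$, $c=\hat c^+$ and the driver is $f-h\hat c^-$. If it has to lie in $\{0,1,2,\dots\}$ and $\beta\neq r$, the unique optimal consumption is
$$
c=\left\lceil\hat c-\frac1\gamma\log\frac\gamma{1-e^{-\gamma}}\right\rceil^+ .
$$}
\end{example}

\section{Conclusion}
\label{sec:conclusion}

Under (A1)--(A3), the exponential utility problem of \cite{CH} with constrained consumption has a unique solution, apart from two kinds of exceptions. Non-convexity of $C$ can exclude countably many discount rates, and non-convexity of $P$ can exclude a $\sigma$-porous set of endowments. Examples \ref{exC} and \ref{exP} show that existence can fail in each of these ways. For non-convex $P$ we have only shown that the conditions \eqref{foc} are necessary, so the characterizations in Section \ref{sec:conv} are limited to convex $P$.

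Assumption (A3) enters through Lemmas \ref{lembound} and \ref{lemui}. It lets an investor with very negative wealth fall back on a simple strategy whose expected loss is comparable to the best possible one. We do not know whether it can be dropped. The Brownian filtration is used in the coupling behind Lemma \ref{lemdrift} and in the continuity of martingales. Logarithmic and power utility with $E\neq0$, which \cite{CH} also leaves open, are not covered, because their absolute risk aversion does not lie between two positive constants.

\end{document}
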